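\documentclass{llncs}

\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\veps}{\epsilon}
\newcommand{\geps}{\tilde{\epsilon}}
\newcommand{\pen}{\mathbf{pen}}
\newcommand{\lob}{\mathbf{lob}}
\newcommand{\BMS}{\texttt{BMS}}
\newcommand{\OAMS}{\texttt{OAMS}}

\begin{document}

\title{A Short Proof of Regret Bounds for Selecting Approximate State
Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider a learner who is given several models that map histories to
states, each approximating an underlying Markov decision process with an
unknown error. Ortner, Maillard and Ryabko~\cite{oams} stated a regret bound
for this problem. We show that their algorithm does not satisfy the bound,
and we give a short proof that a simpler algorithm does, under the same
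assumptions and in a slightly stronger form. The new algorithm neither tests
the models nor estimates their errors.
\end{abstract}

\section{Introduction}\label{sec:intro}

The problem of selecting a state representation online goes back
to~\cite{maimury}. A learner acts in a Markov decision process (MDP) whose
states are hidden from her, and has to rely on a finite set of
\textit{models}, each of which turns the history into a state. Ortner,
Maillard and Ryabko~\cite{oams} allowed all of these models to be inexact.
Their main theorem, restated as~\eqref{eq:old} below, bounds the regret after
$T$ steps by a term of order $\veps DT$ plus a term of order about $\sqrt T$.
Here $\veps$ is the error of any one model and $D$ is the diameter of the MDP.
The learner knows neither.

We give a short proof of this bound, with one change that cannot be avoided.
The theorem is stated in~\cite{oams} for a particular algorithm, \OAMS, and
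\textit{for that algorithm it is false} (Theorem~\ref{thm:counter}). We
therefore prove it for another, simpler algorithm (Theorem~\ref{thm:main}).
The argument in~\cite{oams} rests on an aggregation theorem and nine lemmas.
Ours has four lemmas, and needs no auxiliary MDPs, no bounds on their
diameters and no analysis of a reward test. It quotes only the Poisson
equation with its span bound and the maximal inequality for supermartingales.

\OAMS\ extends the algorithm \texttt{OMS}~\cite{oms}, which builds on
REGAL~\cite{regal}. Fruit, Pirotta and Lazaric~\cite{tucrl} found a sign error
in this line of analysis, and the same step occurs in~\cite{oams}. Ortner et
al.~\cite{ucbms} later obtained $\tilde O(\sqrt T)$ regret when one of the
models is exactly Markov. We know of no earlier counterexample for \OAMS, and
of no earlier valid proof of~\eqref{eq:old} for any algorithm.

Several of our tools are borrowed. Choosing among learners by an optimistic
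index, with one copy of a learner for each guess of an unknown constant,
follows Cutkosky, Das and Purohit~\cite{combine}, although our index needs no
elimination test. Planning under a span constraint comes
from~\cite{regal,scal}. An exploration bonus of order $1/N$ appears
in~\cite{beb}. Lee and Oh~\cite{eqo} analyzed such a bonus in episodic MDPs by
absorbing variances into a quadratic function of the values.
Lemma~\ref{lem:square} is an average reward version of that idea. The need for
martingale bounds when samples come from aggregated states was pointed out
in~\cite{starre}.

\subsection{Setting}\label{sec:setting}

At step $t=1,2,\ldots$ the learner knows the history $h_t$ of all
observations, actions and rewards so far. She picks an action $a_t$ from a set
$\cA$ of size $A$ and receives a reward $r_t\in[0,1]$ and an observation,
which extend $h_t$ to $h_{t+1}$. We write $\E_{h,a}$ for the expectation over
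the reward $r$ and the next history $h'$ when $a$ is chosen after~$h$.
\smallskip

\textbf{State representation models.}
A \textit{model} $\phi$ maps histories to a finite set $\cS_\phi$ of size
$S_\phi$. We assume that there is a \textit{true model} $\phi^\circ$, for
which the law of $(r,\phi^\circ(h'))$ depends only on $\phi^\circ(h)$ and $a$.
This defines an MDP on $\cS^\circ:=\cS_{\phi^\circ}$. Its \textit{diameter}
$D$ is the largest, over all pairs of states, of the minimal expected time to
get from one to the other. We assume $D<\infty$, and set $D:=1$ if there is
only one state. Let $\rho^*\in[0,1]$ be the optimal average reward. It is
standard~\cite{puterman,regal} that there are a policy
$\pi^*:\cS^\circ\to\cA$ and a bias function $\lambda:\cS^\circ\to[0,D]$ that
satisfy the Poisson equation
\begin{equation}\label{eq:poisson}
 \rho^*+\lambda(s)=\E_{h,\pi^*(s)}\big[r+\lambda(\phi^\circ(h'))\big]
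 \qquad\text{whenever }\phi^\circ(h)=s .
\end{equation}

\textbf{Problem setting.}
The learner is given a finite set $\Phi$ of models, which need not contain
$\phi^\circ$. We put $S:=\sum_{\phi\in\Phi}S_\phi$. Her \textit{regret} after
$T$ steps is
\[
 \textstyle \Delta(\phi^\circ,T):=T\rho^*-\sum_{t=1}^T r_t .
\]

\textbf{Overview.}
Section~\ref{sec:approx} recalls approximate models, Section~\ref{sec:alg}
describes the algorithm, and Section~\ref{sec:regret} states the results. The
regret bound is proved in Section~\ref{sec:proof}. The counterexample, on
which that proof does not depend, is in the appendix.

\section{Preliminaries: Approximate Models}\label{sec:approx}

Let $q_\phi(h,a)$ be the law of $\phi(h')$ when $a$ is chosen after $h$. In
this notation, Definition~1 of~\cite{oams} reads as follows.

\begin{definition}\label{def:approx}
A model $\phi$ is an $\veps$-approximation of $\phi^\circ$ if
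\begin{enumerate}
\item[(i)] for all actions $a$ and all histories $h,\bar h$ with
$\phi(h)=\phi(\bar h)$,
\[
 \big|\E_{h,a}[r]-\E_{\bar h,a}[r]\big|<\veps
 \quad\text{and}\quad
 \big\|q_{\phi^\circ}(h,a)-q_{\phi^\circ}(\bar h,a)\big\|_1<\tfrac\veps2\,;
\]
\item[(ii)] there is a surjection $\alpha:\cS^\circ\to\cS_\phi$ such that, for
all $h$ and $a$, the image of $q_{\phi^\circ}(h,a)$ under $\alpha$ has
$\|\cdot\|_1$-distance less than $\frac\veps2$ from $q_\phi(h,a)$.
\end{enumerate}
\end{definition}

Taking images under $\alpha$ does not increase distances, so the triangle
inequality gives
\begin{equation}\label{eq:close}
 \big\|q_\phi(h,a)-q_\phi(\bar h,a)\big\|_1<\tfrac32\veps
 \qquad\text{whenever }\phi(h)=\phi(\bar h).
\end{equation}

\section{Algorithm}\label{sec:alg}

The algorithm \BMS\ (Algorithm~\ref{alg}) works in \textit{phases} of lengths
$\tau=2,4,8,\ldots$, each divided into \textit{runs}. All statistics are reset
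when a phase begins. In a phase of length $\tau$ we set
$L:=\log(\tau^3/\delta)$ and $W:=\sqrt{SA\tau L^3}$. Each model $\psi\in\Phi$
is assigned a run length, a bonus and a budget:
\begin{equation}\label{eq:param}
 \ell_\psi:=\Big\lfloor\frac{\tau}{S_\psi W}\Big\rfloor,\qquad
 \beta_\psi:=S_\psi L\,\ell_\psi,\qquad
 B_\psi:=10\,S_\psi AL\,\beta_\psi .
\end{equation}

\textbf{Candidates.}
A \textit{candidate} is a pair $i=(\psi,H)$ of a model and a guess
$H\in\{2,4,8,\ldots\}$ for the bias span, subject to $12H\le\ell_\psi$. (In a
phase without candidates, \BMS\ plays a fixed action.) Each run is played by
one candidate, and a candidate uses only the data of its own completed runs.
Let $m_i$ be the number of steps in these runs and $R_i$ their total reward.
Let $I_i(x,a)$ be the set of those steps at which $\psi(h_t)=x$ and $a_t=a$,
and let $N_i(x,a):=\max\{1,|I_i(x,a)|\}$.
\smallskip

\textbf{Optimistic policy of a candidate.}
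For $u:\cS_\psi\to\mathbb R$ define
\begin{align*}
 Y_t(u)&:=r_t+u(\psi(h_{t+1}))-u(\psi(h_t)),\\
 G_i(u,x,a)&:=\frac1{N_i(x,a)}\Big(\beta_\psi+\sum_{t\in I_i(x,a)}Y_t(u)\Big).
\end{align*}
If $u$ were the bias and $a$ were optimal in $x$, then by~\eqref{eq:poisson}
$G_i(u,x,a)$ would be an estimate of $\rho^*$ plus a bonus. The candidate
looks for $u$ in the set $U_i$ of all functions from $\cS_\psi$ to the grid
$\{0,1/\ell_\psi,2/\ell_\psi,\ldots,H\}$.
\smallskip

\textbf{Model selection.}
Every candidate is credited with its budget in advance. The next run goes to
the candidate whose average reward, including this credit, is highest. All
ties are broken by a fixed rule.

\begin{algorithm}[t]
\caption{Budgeted Model Selection (\BMS)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE set of models $\Phi$, confidence parameter $\delta\in(0,1)$
\FOR{phases of length $\tau=2,4,8,\ldots$}
 \WHILE{the phase is not over}
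  \STATE Select a candidate $i=(\psi,H)$ with maximal \textit{score}
   $(R_i+B_\psi)/m_i$, where the score is $\infty$ if $m_i=0$.
  \STATE Choose $u\in U_i$ and $\pi:\cS_\psi\to\cA$ that maximize
   $\min_x G_i(u,x,\pi(x))$.
  \STATE Play $a_t:=\pi(\psi(h_t))$ until the run has $\ell_\psi$ steps, or
   some pair $(x,a)$ has occurred $N_i(x,a)$ times in the run, or the phase
   ends.
  \STATE Add the run to the data of $i$.
 \ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Bounds}\label{sec:regret}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, in every learning problem and for
every $\phi\in\Phi$ that is an $\veps(\phi)$-approximation of $\phi^\circ$,
with probability at least $1-\delta$ the regret of \BMS\ satisfies, for all
$T\ge2$,
\[
 \Delta(\phi^\circ,T)\;\le\;388\,D\,\veps(\phi)\,T
   +c\,DS_\phi\sqrt{SAT}\,\log^{3/2}\!\big(\tfrac T\delta\big).
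\]
\end{theorem}

For comparison, Theorem~3 of~\cite{oams} asserts that for $T\ge SA$, with
probability at least $1-\delta$, the regret of \OAMS\ with precision parameter
$\veps_0\in(0,1)$ is at most
\begin{multline}\label{eq:old}
 c_1DSA\big(\log(\tfrac1{\veps_0})\log T+\log^2T\big)
 +c_2D\max\{\veps_0,\veps(\phi)\}\,T\\
 +c_3\Big(DS_\phi\sqrt S\,A\log^{3/2}(\tfrac T\delta)
 +\sqrt{|\Phi|\log(\tfrac1{\veps_0})\log T}\Big)\sqrt T .
\end{multline}
Theorem~\ref{thm:main} gives~\eqref{eq:old} for \BMS, for every $\veps_0$.
(The condition $T\ge SA$ implies $T\ge2$ as soon as there are two actions to
choose from.) It also replaces $A$ by $\sqrt A$ and removes the first term and
all dependence on $\veps_0$. For given $T$ it may be applied to the model that
minimizes the bound, so that it holds for all models at once.

The next theorem, proved in Appendix~\ref{app:counter}, shows that the
algorithm had to change.

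\begin{theorem}\label{thm:counter}
There is a deterministic learning problem with $A=2$, $D=1$ and $S=3$, in
which some $\phi\in\Phi$ is an $\veps$-approximation for all $\veps>0$, and in
which for fixed $\delta$ and any $\veps_0\le T^{-1/2}$ the regret of \OAMS\
after $T$ steps is $\Omega(T/\log T)$.
\end{theorem}

For $\veps_0=\veps(\phi)=T^{-1/2}$ the bound~\eqref{eq:old} would be
$O(\sqrt T\log^{3/2}T)$. The ``key step'' in~\cite{oams} replaces the length
of a run by its upper bound $2^j$ in a product whose other factor,
$\rho^*-\rho_{kj}$, can be negative. This is the error described
in~\cite{tucrl}.
\smallskip

\textbf{Discussion.}
The diameter enters the proof only through the range of $\lambda$, so $D$ can
be replaced by the maximum of $1$ and the span of $\lambda$. We have not tried
to optimize constants or logarithms. The optimal dependence on $S$ and
$S_\phi$ is not settled here.

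\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We show that the score of one particular candidate never drops far below
$\rho^*$. Then any candidate is selected only while its own score is as high,
and so it loses little more than its budget. Nothing has to be known about the
other candidates.

Fix $\phi$ and a phase of length $\tau$. Write $\veps$, $n$, $\ell$, $\beta$,
$B$ for $\veps(\phi)$, $S_\phi$, $\ell_\phi$, $\beta_\phi$, $B_\phi$, and let
$H$ be the power of two with $2D\le H<4D$. Until Section~\ref{sub:regret} we
assume $12H\le\ell$, so that $(\phi,H)$ is a candidate. Errors per step are
measured in units of
\[
 \eta:=H\big(\veps+\tfrac1\ell\big).
\]
For $u:\cS_\phi\to\mathbb R$ let $d:=u(\phi(h'))-u(\phi(h))$ be its increment
in one step, and put
\[
 \mu^\pm_u(h,a):=\E_{h,a}\Big[\,r+d\pm\frac{d^2+5H}{\ell}\,\Big].
\]
This is the conditional mean of $Y_t(u)$, plus or minus an allowance for its
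fluctuations.

\subsection{One-Step Bounds for $\veps$-Approximate Models}

The first lemma contains all that we need from Definition~\ref{def:approx}.

\begin{lemma}\label{lem:approx}
(i) If $u:\cS_\phi\to[0,H]$ and $\phi(h)=\phi(\bar h)$, then
$|\mu^+_u(h,a)-\mu^+_u(\bar h,a)|\le4\eta$ for all $a$.

(ii) There are $u^*:\cS_\phi\to[0,D]$ and actions $a_x$ $(x\in\cS_\phi)$ such
that $\mu^+_{u^*}(h,a_x)\ge\rho^*-\eta$ whenever $\phi(h)=x$.
\end{lemma}

\begin{proof}
(i) After $h$ and after $\bar h$, the quantity $d+d^2/\ell$ is the same
function of the next state, and its absolute value is at most $2H$. By
Definition~\ref{def:approx}(i) and~\eqref{eq:close}, the difference is at most
$\veps+\frac32\veps\cdot2H\le4\eta$.

(ii) Among the histories mapped to $x$, choose $h_x$ so that
$s_x:=\phi^\circ(h_x)$ has the largest bias. Put $u^*(x):=\lambda(s_x)$ and
$a_x:=\pi^*(s_x)$. (If there is no such history, take $u^*(x):=0$ and any
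$a_x$.) Then $u^*(\phi(h'))\ge\lambda(\phi^\circ(h'))$ for every $h'$. Hence,
if $\phi(h)=x$,
\[
 \mu^+_{u^*}(h,a_x)\;\ge\;
 \E_{h,a_x}\big[r+\lambda(\phi^\circ(h'))\big]-\lambda(s_x).
\]
For $h=h_x$ the right-hand side equals $\rho^*$ by~\eqref{eq:poisson}. By
Definition~\ref{def:approx}(i), passing from $h_x$ to $h$ changes it by at
most $\veps+\veps D/2\le\eta$. \qed
\end{proof}

The allowance in $\mu^\pm_u$ can be of order $H^2/\ell$, which would lead to
$D^2$ in the regret bound. The next lemma reverses its sign at a cost of order
only $H/\ell$, by passing from $u$ to
\[
 u^\sharp:=u+6u^2/\ell .
\]
Note that $0\le u^\sharp\le2u$ if $0\le u\le H$.

\begin{lemma}\label{lem:square}
Let $u:\cS_\phi\to[0,H]$ and $z\ge0$. If $\mu^+_u(h,a)\ge\rho^*-z$, then
$\mu^-_{u^\sharp}(h,a)\ge\rho^*-2z-27\eta$.
\end{lemma}

\begin{proof}
Let $w:=1+12\,u(\phi(h))/\ell$, so that $1\le w\le2$ and $w-1\le12\eta$. The
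increment of $u^\sharp$ is $d^\sharp=wd+6d^2/\ell$. Also $|d^\sharp|\le2|d|$,
since $y\mapsto y+6y^2/\ell$ is $2$-Lipschitz on $[0,H]$. Therefore
\[
 d^\sharp-(d^\sharp)^2/\ell\;\ge\;wd+2d^2/\ell\;\ge\;w\,(d+d^2/\ell).
\]
Adding $r\ge wr-12\eta$ and taking expectations gives
\[
 \mu^-_{u^\sharp}(h,a)\;\ge\;w\,\mu^+_u(h,a)-12\eta-(1+w)\tfrac{5H}\ell
 \;\ge\;w(\rho^*-z)-27\eta ,
\]
and $w(\rho^*-z)\ge\rho^*-2z$. \qed
\end{proof}

\subsection{The Candidate $(\phi,H)$ Keeps a High Score}

We use a single concentration inequality, a standard variant of
Freedman's~\cite{freedman}.

\begin{lemma}\label{lem:conc}
Let $I$ be a random set of steps and let $u_t:\cS_\phi\to[0,2H]$ for $t\in I$.
Assume that $h_t$ determines whether $t\in I$ and, if so, determines $u_t$.
Then each of the inequalities
\begin{align}
 \textstyle\sum_t Y_t(u_t)
   &\;\le\;\textstyle\sum_t\mu^+_{u_t}(h_t,a_t)+\beta,\label{eq:up}\\
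 \textstyle\sum_t Y_t(u_t)
   &\;\ge\;\textstyle\sum_t\mu^-_{u_t}(h_t,a_t)-\beta\label{eq:low}
\end{align}
holds with probability at least $1-e^{-nL}$, simultaneously for the sums over
all initial segments of $I$.
\end{lemma}

\begin{proof}
For $Y=r+d$ with $|d|\le2H$ we have $|Y|\le\ell$ and $Y^2\le d^2+5H$. Since
$e^y\le1+y+y^2$ for $|y|\le1$, it follows that
$\E_{h,a}[e^{\pm Y/\ell}]\le1\pm\mu^\pm/\ell\le e^{\pm\mu^\pm/\ell}$, where
$\mu^\pm=\mu_u^\pm(h,a)$. So for either sign,
$\exp\big(\pm\frac1\ell\sum_t(Y_t(u_t)-\mu^\pm_{u_t}(h_t,a_t))\big)$ is a
nonnegative supermartingale that starts at $1$. By Ville's maximal inequality,
the probability that it ever reaches $e^{\beta/\ell}=e^{nL}$ is at most
$e^{-nL}$. \qed
\end{proof}

\begin{lemma}\label{lem:score}
With probability at least $1-\delta/\tau$, the score of $(\phi,H)$ is at least
$\rho^*-97\eta$ at the start of every run of the phase.
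\end{lemma}

\begin{proof}
We drop the index $i=(\phi,H)$. For a step $t$ played by this candidate, let
$x_t:=\phi(h_t)$, let $u_t$ be the function chosen in line~4, and let $N_t$
and $G_t$ be the values of $N(x_t,a_t)$ and $G(u_t,x_t,a_t)$ at the start of
the run. Put $v:=(u^*)^\sharp$, which takes values in $[0,2D]\subseteq[0,H]$.
From Lemma~\ref{lem:conc} we take
\begin{enumerate}
\item[(a)] \eqref{eq:low} for $v$, along the candidate's visits to each pair
 $(x,a)$;
\item[(b)] \eqref{eq:up} for each $u\in U$, along its visits to each pair
 $(x,a)$;
\item[(c)] \eqref{eq:low} for the functions $u_t^\sharp$, along all its steps.
\end{enumerate}
By~\eqref{eq:param} we have $\tau\ge\ell^2SA\ge3nA$ and
$|U|=(H\ell+1)^n\le\ell^{2n}\le\tau^n$. So these are at most
$3nA\tau^n\le\tau^{n+1}$ events. They all hold except with probability
$\tau^{n+1}(\delta/\tau^3)^n\le\delta/\tau$, and we assume that they do.
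\smallskip

\textbf{Optimism.}
Lemmas~\ref{lem:approx}(ii) and~\ref{lem:square} give
$\mu^-_v(h,a_x)\ge\rho^*-29\eta$ whenever $\phi(h)=x$. By~(a), we always have
$G(v,x,a_x)\ge\rho^*-29\eta$ for all $x$. (For an unvisited pair,
$G=\beta\ge1$.) Rounding $v$ down to the grid yields an element of $U$ and
changes each $Y_t(v)$ by at most $1/\ell\le\eta$. Thus line~4 ensures
\[
 G_t\;\ge\;\rho^*-30\eta .
\]

\textbf{From the estimate to the actual step.}
By~(b) and Lemma~\ref{lem:approx}(i),
\[
 G_t\;\le\;\mu^+_{u_t}(h_t,a_t)+4\eta+2\beta/N_t .
\]
(For an unvisited pair this holds because $G_t=\beta$, $N_t=1$ and
$\mu^+_{u_t}\ge-H\ge-\beta$.) So Lemma~\ref{lem:square} applies with
$z=34\eta+2\beta/N_t$ and gives
\begin{equation}\label{eq:step}
 \mu^-_{u_t^\sharp}(h_t,a_t)\;\ge\;\rho^*-95\eta-4\beta/N_t .
\end{equation}

\textbf{Summing over steps.}
Consider the start of any run, and suppose that the candidate has completed
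$K$ runs, with $m$ steps and reward $R$ in total. Within each of them the
increments of $u_t^\sharp$ telescope to at most $2H$. By~(c)
and~\eqref{eq:step},
\begin{equation}\label{eq:sum}
 R+2HK\;\ge\;\sum_t Y_t(u_t^\sharp)\;\ge\;
 m(\rho^*-95\eta)-4\beta\sum_t\frac1{N_t}-\beta .
\end{equation}
By line~5, the $k$-th visit to a pair has $N_t\ge k/2$. Hence
$\sum_t1/N_t\le2nA(1+\log\tau)\le2nAL$. At most $m/\ell$ runs have length
$\ell$. Every other run ends with the first visit to a pair or with the
doubling of its count, which happens at most $\log_2(2\tau)\le L$ times per
pair. As $2H\le\beta$, this gives $2HK\le2\eta m+nAL\beta$.
Now~\eqref{eq:sum} yields $R\ge m(\rho^*-97\eta)-10nAL\beta$, and the last
term is the budget $B$. \qed
\end{proof}

\subsection{Bounding the Regret}\label{sub:regret}

\textbf{One phase.}
We claim that with probability at least $1-\delta/\tau$, for all $T'\le\tau$
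the regret in the first $T'$ steps of the phase is at most
\begin{equation}\label{eq:phase}
 388\,D\veps T'+787\,DnW .
\end{equation}
If $\ell<12H$, then $\tau/(nW)<\ell+1\le12H<48D$. In this case the claim is
trivial, since the regret is at most $\tau$.

Otherwise assume the event of Lemma~\ref{lem:score}, and let
$g:=\rho^*-97\eta\le1$. Take any candidate $i$, with model $\psi$, that plays
during the first $T'$ steps. When it was last selected its score was at least
$g$, so at that time $m_ig-R_i\le B_\psi$. It then played at most $\ell_\psi$
further steps. Hence the sum of $g-r_t$ over its steps is at most
\[
 B_\psi+\ell_\psi\;\le\;11\,S_\psi^2AL^2\ell_\psi
 \;\le\;11\,S_\psi AL^2\tau/W .
\]
Each model has at most $\log_2\tau\le L$ candidates, so the sum of $g-r_t$
over all $T'$ steps is at most $11\,SAL^3\tau/W=11W$. The regret is therefore
at most $97\eta T'+11W$. As $H<4D$ and $T'/\ell\le\tau/\ell\le2nW$, this
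proves~\eqref{eq:phase}.
\smallskip

\textbf{Summing over phases.}
The failure probabilities $\delta/\tau$ for $\tau=2,4,8,\ldots$ add up to
$\delta$. A phase that has begun by step $T\ge2$ has $\tau\le2T$, and thus
$L\le6\log(T/\delta)$. The sum of $\sqrt\tau$ over these phases is at most
$5\sqrt T$. Summing~\eqref{eq:phase} proves the theorem with
$c=787\cdot5\cdot6^{3/2}$. \qed

\begin{thebibliography}{99}

\bibitem{regal}
Bartlett, P.L., Tewari, A.: REGAL: A regularization based algorithm for
reinforcement learning in weakly communicating MDPs. In: UAI (2009).
arXiv:1205.2661

\bibitem{combine}
Cutkosky, A., Das, A., Purohit, M.: Upper confidence bounds for combining
stochastic bandits (2020). arXiv:2012.13115

\bibitem{freedman}
Freedman, D.A.: On tail probabilities for martingales. Ann. Probab. 3,
100--118 (1975)

\bibitem{tucrl}
Fruit, R., Pirotta, M., Lazaric, A.: Near optimal exploration-exploitation in
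non-communicating Markov decision processes. In: NeurIPS (2018).
arXiv:1807.02373

\bibitem{scal}
Fruit, R., Pirotta, M., Lazaric, A., Ortner, R.: Efficient
bias-span-constrained exploration-exploitation in reinforcement learning. In:
ICML (2018). arXiv:1802.04020

\bibitem{jaorau}
Jaksch, T., Ortner, R., Auer, P.: Near-optimal regret bounds for reinforcement
learning. J. Mach. Learn. Res. 11, 1563--1600 (2010)

\bibitem{beb}
Kolter, J.Z., Ng, A.Y.: Near-Bayesian exploration in polynomial time. In: ICML
(2009)

\bibitem{eqo}
Lee, H., Oh, M.: Minimax optimal reinforcement learning with quasi-optimism.
In: ICLR (2025)

\bibitem{maimury}
Maillard, O.-A., Munos, R., Ryabko, D.: Selecting the state-representation in
reinforcement learning. In: NIPS (2011). arXiv:1302.2552

\bibitem{oms}
Maillard, O.-A., Nguyen, P., Ortner, R., Ryabko, D.: Optimal regret bounds for
selecting the state representation in reinforcement learning. In: ICML (2013).
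arXiv:1302.2553

\bibitem{oams}
Ortner, R., Maillard, O.-A., Ryabko, D.: Selecting near-optimal approximate
state representations in reinforcement learning. In: ALT (2014).
arXiv:1405.2652

\bibitem{ucbms}
Ortner, R., Pirotta, M., Lazaric, A., Fruit, R., Maillard, O.-A.: Regret
bounds for learning state representations in reinforcement learning. In:
NeurIPS (2019)

\bibitem{puterman}
Puterman, M.L.: Markov Decision Processes: Discrete Stochastic Dynamic
Programming. Wiley (1994)

\bibitem{starre}
Starre, R.A.N., Loog, M., Congeduti, E., Oliehoek, F.A.: An analysis of
model-based reinforcement learning from abstracted observations (2022).
arXiv:2208.14407

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

\textbf{The algorithm \OAMS.}
We recall its definition from~\cite{oams}, in notation local to this appendix.
\OAMS\ works in episodes, each made of runs $j=1,2,\ldots$ of at most $2^j$
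steps. Each model has an error guess $\geps$, initially $\veps_0$. Let run $j$
start at step $t$, consider a model with $n$ states, and put
$L:=\log(48nAt^3/\delta)$. For a state-action pair with count $N$ (set to $1$
if the pair is unvisited), a reward $r^+$ and a distribution $p^+$ are
\textit{plausible} if they are within
\[
 \geps+\sqrt{L/(2N)}\qquad\text{and}\qquad\geps+\sqrt{2nL/N}
\]
of the empirical values, the latter in $\|\cdot\|_1$. Extended value
iteration~\cite{jaorau} returns state values $u$ and a policy that attains the
maxima in
\[
 g(s):=\max_{a,\ \text{plausible }r^+,\,p^+}
   \Big\{r^++\sum_{s'}p^+(s')\,u(s')\Big\}-u(s).
\]
The optimistic average reward is $\rho:=\min_s g(s)$, and the stopping rule of
the iteration ensures $\max_s g(s)\le\rho+2/\sqrt t$. With
$\sigma:=\max u-\min u$, let
\[
 b(m,V):=\big(\sigma\sqrt{2n}+\tfrac3{\sqrt2}\big)V\sqrt L
  +\sigma\sqrt{2m\log(24t^2/\delta)}+\sigma+\geps m(\sigma+3).
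\]
\OAMS\ plays the policy of the model that maximizes $\rho-\pen$, where
$\pen:=2^{-j}\,b\big(2^j,\sqrt{nA2^j}\big)$. After $m$ steps it tests whether
the run has earned at least $m\rho-\lob$. Here $\lob:=b(m,V)$, and
$V\le\sqrt{nAm}$ is the sum of the square roots of the state-action counts of
the run. If the test fails, $\geps$ is doubled and the episode ends. The
episode also ends when the current pair has been visited as often within the
episode as its count at the start of the episode.
\smallskip

\textbf{The example.}
Action $1$ always pays $\frac12$ and action $0$ always pays $0$. The true
state is the previous action (initially $1$). So $D=1$, $\rho^*=\frac12$, and
the regret is half the number of times action $0$ is played. Let
$\Phi=\{\phi,\psi\}$. The model $\phi$ has one state and is an
$\veps$-approximation for all $\veps>0$. The model $\psi$ is in state $y$ if
the previous reward was $1$, and in state $x$ otherwise. Thus $y$ is never
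visited. Below, $T$ is sufficiently large.
\smallskip

\textbf{No test fails.}
A run repeats a single state-action pair. Let $r$ be its reward, $N$ its count
at the start of the run, and $m\le N$ the number of steps so far. The
empirical values of a visited pair are exact, so
\[
 \rho\;\le\;r+(1+\sigma)\big(\geps+2\sqrt{L/N}\big).
\]
This also holds for an unvisited pair, where $N=1$ and $L>3$. Hence
\[
 m\rho-mr\;\le\;(1+\sigma)\big(\geps m+2\sqrt{mL}\big)\;\le\;\lob ,
\]
because $V=\sqrt m$ and either $n=2$ or $\sigma=0$. So $\geps=\veps_0$
throughout.
\smallskip

\textbf{A long run.}
Episodes therefore end only through the counts, and there are $O(\log T)$ of
them up to step $T$. One of them has $\Omega(T/\log T)$ steps by then. It
contains a run $j$ that completes all its $2^j=\Omega(T/\log T)$ steps by
step $T$, and this run starts at some $t\ge2^j-1$. It earns at most $2^j/2$
and passes its last test, in which $\lob\le2^j\pen$. So the selected model has
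$\rho-\pen\le\frac12$. By the selection rule, the same holds for $\psi$. From
now on all quantities refer to $\psi$ at step $t$.
\smallskip

\textbf{Action $0$ has been played often.}
As $y$ is unvisited, reward $1$ and every distribution are plausible there.
Thus $g(y)\ge1+\max u-u(y)$. It follows that $\rho\ge1-2/\sqrt t\ge\frac34$
and $\max_s g(s)\le2\rho$.

Let $N$ be the count of $(x,0)$. If $u(y)\le u(x)$, then $\sigma\le g(y)$.
Otherwise $\sigma\min\{1,\sqrt{L/N}\}\le g(x)$, since it is plausible that
action $0$ leads from $x$ to $y$ with probability $\min\{1,\sqrt{L/N}\}$. In
both cases $1+\sigma\le4\rho\,(1+\sqrt{N/L})$. Using $n=A=2$ and
$\geps\le T^{-1/2}\le2^{-j/2}$, we get
\[
 \tfrac\rho3\;\le\;\rho-\tfrac12\;\le\;\pen\;\le\;8(1+\sigma)\sqrt{L/2^j}
 \;\le\;32\,\rho\,\big(\sqrt L+\sqrt N\big)\,2^{-j/2}.
\]
So $\sqrt N\ge2^{j/2}/96-\sqrt L$. Since $L=O(\log T)$, the regret is at least
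$N/2=\Omega(T/\log T)$. \qed

\end{document}
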